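# Nonparametric Dose–Response Identification from Heteroscedastic Treatment Noise with One Invalid Binary Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable that changes the variance of a treatment can identify a linear treatment effect even when it violates the exclusion restriction. We show that linearity can be dropped. One binary instrument with an unknown additive direct effect can identify a nonparametric dose–response function of any number of continuous treatments. Our main assumption is that, given covariates, the instrument shifts the treatment by a random amount that is independent of the confounders and of the unshifted treatment. Under additive confounding, identification holds if the shifted treatment density dominates in the tails. It also holds if the shift is symmetric up to an exponential tilt and a moment condition is met. The second condition covers heteroscedastic normal noise with light-tailed confounders, and it also identifies all quantile dose–response functions in a nonseparable model with rank similarity. No completeness assumption is used. Under the tail condition the additive problem is well posed in $L_1$. If moreover the noise is normal and there are no covariates, the function can be estimated at the minimax rate of unconfounded regression. In the same additive model, a monotone instrument never gives such a well-posed problem and can fail to identify the effect. We also derive a multiply robust estimating function for average effects.

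**Keywords:** Dose–response function, Exclusion restriction, Heteroscedasticity, Instrumental variable, Poisson equation

## 1. Introduction

Instrumental variable (IV) analyses address unmeasured confounding by comparing groups whose treatments differ for reasons unrelated to the confounders. Their most vulnerable assumption is often the exclusion restriction, which forbids a direct effect of the instrument on the outcome. A genetic variant may act through several pathways, and assignment in an unblinded trial may itself change behavior.

One response is to use the effect of the instrument on the variance of the treatment (Rigobon, 2003; Lewbel, 2012; Tchetgen Tchetgen et al., 2021). When the instrument does not interact with the confounders, the confounded part of the treatment–outcome covariance is the same in both instrument arms, and differencing removes it. Sun et al. (2022) obtained in this way a nonparametric formula for the average effect of a binary treatment, together with multiply robust and machine learning estimators.

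Linearity in the treatment is automatic when the treatment is binary. Many exposures of interest are continuous, however, and for them the covariance argument supplies only a slope. This leaves a basic question: does heteroscedasticity identify the effect of a continuous treatment, or only the coefficient of a model assumed to be linear? Standard theory suggests the latter. Even with a valid instrument, nonparametric IV regression needs a completeness condition, which a binary instrument cannot meet, and it is ill posed (Newey and Powell, 2003; Hall and Horowitz, 2005).

We answer the question in a model where the absence of interaction holds for the whole treatment distribution: the instrument adds an independent random shift to the treatment. The two arm-specific outcome regressions are then linked by the Poisson equation of a Markov chain whose kernel is identified. The direct effect is a stationary mean of this chain, and the dose–response function solves the equation. This leads to four results.

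1. With additive confounding, the dose–response function and the direct effect are identified under either a tail condition or a reversibility condition (Theorem 1). Both conditions concern only the observed treatment distributions. The treatment may have any dimension.
2. Under reversibility, or under bounded confounding and a stronger tail condition, identification extends to nonseparable outcomes with rank similarity (Theorem 2). Treatment effects may then vary with the confounders.
3. The tail condition makes the additive problem well posed, and for a scalar treatment it is nearly necessary for this. Unequal variances alone do not give identification (Theorem 3).
4. Under the tail condition, average effects in the additive model have a multiply robust estimating function (Theorem 4). With normal noise and no covariates, the whole function is estimable at the rate available when the dose is randomized (Theorem 5).

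Section 2 presents the model and the identification results and compares them with earlier work. Sections 3 and 4 treat estimation, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2. Preliminaries

We observe independent copies of $O=(Y,A,Z,X)$. Here $Y$ is a real outcome, $A\in\mathbb R^d$ is a treatment, $Z$ is a binary instrument and $X$ contains baseline covariates. Let $Y(z,a)$ denote the potential outcomes, and let $U$ denote unmeasured confounders of arbitrary dimension.

We work within a stratum $X=x$ and suppress $x$. All assumptions are imposed for almost every $x$, and every function and parameter may depend on $x$ without restriction. Write $P_z$ and $E_z$ for probability and expectation given $Z=z$.

**Assumption 1.** $Z\perp U$ and $0<\pi:=P(Z=1)<1$. The law of $Y(z,a)$ given $U$ is a version of the law of $Y$ given $(Z=z,A=a,U)$.

**Assumption 2.** There is a probability density $k$ on $\mathbb R^d$, not depending on $U$, such that
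$$P_1(A\in\cdot\mid U)=P_0(A\in\cdot\mid U)*k\quad\text{almost surely}.$$
Under $P_0$, the treatment has a bounded, continuous, positive density $f_0$ whose characteristic function is nonzero on a dense set.

Assumption 1 combines randomization of the instrument, consistency and latent ignorability. The display in Assumption 2 holds if $A=A(0)+ZB$, where $Z$, $B$ and $(A(0),U)$ are mutually independent and $B$ has density $k$. Thus $B$ may be read as the individual effect of the instrument on the treatment.

The treatment density in arm 1 is $f_1=f_0*k$, so $k$ is identified. When second moments exist, Assumption 2 implies the treatment mean model of Sun et al. (2022) and their heteroscedasticity condition. The two arms may be relabeled within any stratum.

The leading example is heteroscedastic normal noise:
$$A=\xi_a(U)+bZ+\Sigma_Z^{1/2}N,\qquad N\sim\mathcal N(0,I_d),\quad N\perp(Z,U).\tag{1}$$
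In model (1) we always require that $\Sigma_0$ and $\Sigma:=\Sigma_1-\Sigma_0$ are positive definite, and that $\xi_a(U)$ has a finite moment generating function on $\mathbb R^d$. Its distribution is otherwise arbitrary. The characteristic function of $f_0$ is then analytic, and Assumption 2 holds with $k=\mathcal N(b,\Sigma)$.

A *structure* specifies the joint law of $(O,U)$ and the laws of the potential outcomes given $U$. A parameter is *identified* if all structures that satisfy the assumptions and give the same observed law agree on it. Functions of $a$ are identified up to Lebesgue null sets.

### 2.1 Nonparametric identification under additive confounding

We replace the term linear in $A$ in the outcome model of Sun et al. (2022) by an unknown function.

**Assumption 3.** $E\{Y(z,a)\mid U\}=g(a)+\theta z+\xi(U)$, where $E\xi(U)=0$, $E\xi(U)^2<\infty$, and $Y$ and $g(A)$ are integrable.

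The exclusion restriction fails when $\theta\neq0$. The population dose–response function is $E\{Y(z,a)\}=E\{g(a,X)+\theta(X)z\}$.

Let $m_z(a)=E_z(Y\mid A=a)$ and $\|h\|_{f_z}=\int|h|f_z$. Define
$$K(a,a')=\frac{k(a-a')f_0(a')}{f_1(a)},\qquad Kh(a)=\int K(a,a')h(a')\,da',\qquad Tw(a)=\int w(a+t)k(t)\,dt .$$
The Markov kernel $K$ gives the law of the unshifted treatment given the shifted one. By Fubini's theorem, for bounded $w$ and $h\in L_1(f_0)$,
$$E_1\{w(A)\,Kh(A)\}=E_0\{h(A)\,Tw(A)\},\qquad \|Kh\|_{f_1}\le\|h\|_{f_0}.\tag{2}$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $W$ be integrable, with $E(W\mid A,Z,U)$ a function of $U$ alone, and put $h(a)=E_0(W\mid A=a)$. Then $E_1(W\mid A=a)=Kh(a)$ for almost every $a$.*

Taking $W=Y-g(A)-\theta Z$ gives
$$m_1-Km_0=\theta+g-Kg,\qquad E_0\,g(A)=E_0Y.\tag{3}$$
Suppose $d=1$, second moments exist and $g$ is linear with slope $\beta$. Integrating (3) against $(a-E_1A)f_1(a)$ yields
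$$\operatorname{Cov}_1(A,Y)-\operatorname{Cov}_0(A,Y)=\beta\{\operatorname{Var}_1(A)-\operatorname{Var}_0(A)\}.$$
The formula of Sun et al. (2022) is therefore one projection of (3). To solve the full equation we use either of two conditions.

**Assumption 4 (tails).** $\limsup_{|a|\to\infty}f_0(a)/f_1(a)<1$.

**Assumption 4′ (reversibility).** For some $\lambda\in\mathbb R^d$, $k(t)=e^{\lambda^\top t}k(-t)$ and $E_0[\{e^{-\lambda^\top A}f_1(A)\}^2]<\infty$.

Call $B$ *two-sided* if $P(e^\top B>0)>0$ for every $e\ne0$. Assumption 4 holds if $B$ is two-sided and $f_0$ is the density of a $\mathcal N(0,\Sigma_0)$ vector plus an independent bounded vector. Indeed,
$$\frac{f_1(a)}{f_0(a)}\ge\int k(t)\exp\{t^\top\Sigma_0^{-1}a-C|t|-C|t|^2\}\,dt .$$
The right side tends to infinity with $|a|$, by Fatou's lemma along sequences on which $a/|a|$ converges.

Assumption 4′ holds for every bounded symmetric $k$. It also always holds in model (1), with $\lambda=2\Sigma^{-1}b$, because there $e^{-\lambda^\top a}k(a-a')\le Ce^{-\lambda^\top(a+a')/2}$.

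**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) Under either Assumption 4 or Assumption 4′, $g$ and $\theta$ are identified.*

*(ii) Under Assumption 4′,*
$$\theta=\int\{m_1(a)-m_0(a)\}\mu(a)\,da,\qquad \mu(a)\propto e^{-\lambda^\top a}f_0(a)f_1(a),\tag{4}$$
*where $\mu$ is normalized to be a probability density.*

*(iii) Under Assumption 4 there is $C<\infty$, depending only on $(f_0,k)$, such that for all $\delta\in L_1(f_0)$ and $c\in\mathbb R$,*
$$\|\delta\|_{f_0}+\|\delta\|_{f_1}+|c|\le C\{\|\delta+c-K\delta\|_{f_1}+|E_0\delta(A)|\}.\tag{5}$$

No smoothness or shape restriction is placed on $g$. Inequality (5) is what we mean by well-posedness: by (2) and (3), $(g,\theta)$ is a Lipschitz function of $(m_0,m_1)$ in $L_1$.

Formula (4) has a matching interpretation. Comparing the arms at a common dose is biased, since $A$ is a collider between $Z$ and $U$. These biases cancel exactly when the doses are weighted by $\mu$.

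### 2.2 Identification under essential heterogeneity

Assumption 3 does not let the treatment effect depend on $U$. We now replace it by rank similarity, in the spirit of Chernozhukov and Hansen (2005).

**Assumption 3′.** There are a constant $\theta$ and a measurable function $G$ such that each $G(a,\cdot)$ is an increasing bijection from $(0,1)$ onto $\mathbb R$, with inverse $H(a,\cdot)$. The law of $H\{a,Y(z,a)-\theta z\}$ given $U$ does not depend on $(z,a)$, and its marginal law is uniform. Given $(A=a,Z=0)$, the rank $R=H(A,Y-\theta Z)$ has a positive density $p(r\mid a)$ on $(0,1)$.

Thus $G(a,\tau)+\theta z$ is the $\tau$-quantile of $Y(z,a)$. Each rank has its own dose–response function, and units may select their dose on the basis of their gains.

**Theorem 2.** *Suppose Assumptions 1, 2 and 3′ hold, together with one of the following:*

*(a) Assumption 4′;*

*(b) $0<p_-\le p(r\mid a)\le p_+<\infty$ and $\limsup_{|a|\to\infty}f_0(a)/f_1(a)<p_-/p_+$.*

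*Then $G$ and $\theta$ are identified among all structures satisfying Assumptions 1, 2 and 3′.*

*In case (a), draw $a$ from $\mu$, and then draw $Y_0$ and $Y_1$ independently from the laws of $Y$ given $(A=a,Z=0)$ and $(A=a,Z=1)$. Then $\theta$ is the unique median of $Y_1-Y_0$.*

The identification is global, and in case (b) competing structures need not satisfy the bounds on $p$. Since model (1) satisfies Assumption 4′, we obtain the following.

**Corollary 1.** *Under Assumption 1 and model (1), the dose–response function and the direct effect are identified under Assumption 3. Under Assumption 3′, the distribution of $Y(z,a)$ is identified for both $z$ and almost every $a$.*

For a scalar treatment with normal noise and a confounder as in (1), unequal noise variances are therefore enough.

### 2.3 Limits of identification

**Theorem 3.** *Let $(f_0,k)$ be as in Assumption 2.*

*(i) Suppose that $B$ is not two-sided. Alternatively, suppose that $d=1$, $E|B|<\infty$, and $\liminf f_0(a)/f_1(a)>1$ in one of the two tails. Then for every $\epsilon>0$ there are two structures with this $(f_0,k)$ that satisfy Assumptions 1–3, have direct effects $0$ and $1$, and have regression functions with $m_0=\tilde m_0$ and $\|m_1-\tilde m_1\|_{f_1}<\epsilon$. In particular, (5) fails.*

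*(ii) Let $d=1$, let $f_0$ be standard normal, with distribution function $\Phi$, and let $B$ be standard exponential. Two structures satisfying Assumptions 1–3 generate the same observed law. In the first, $g$ is constant and $\theta=0$. In the second, $g(a)=-\log\Phi(a-1)$ and $\theta=1$.*

Theorems 1 and 3 give two characterizations:

- Suppose $d=1$, $E|B|<\infty$, and $f_0/f_1$ has a limit in $[0,\infty]\setminus\{1\}$ in each tail. Then (5) holds if and only if both limits are below one.
- Suppose $f_0$ is the density of a normal vector plus an independent bounded vector. Then (5) holds if and only if $B$ is two-sided.

A one-signed $B$ corresponds to the monotonicity condition of Imbens and Angrist (1994). In our model, well-posed recovery without exclusion requires that condition to fail. In part (ii) the treatment variance doubles between the arms, yet the data cannot distinguish a null effect from a strictly decreasing dose–response function.

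### 2.4 Comparison with existing identification results

The closest models are those of Lewbel (2012), Tchetgen Tchetgen et al. (2021) and Sun et al. (2022). They need weaker conditions on the treatment than Assumption 2, but recover finitely many treatment coefficients per stratum. Independent additive shifts appear in Rothenhäusler et al. (2019), changes in the treatment noise in Kivva et al. (2025), and random first-stage coefficients in Hoderlein et al. (2017). In all three the outcome equation is linear in the treatment.

Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify nonseparable models with a valid binary instrument; see Gunsilius (2026) for vector treatments. D'Haultfœuille et al. (2024) test and relax exclusion in that framework. These results use a first stage that can be inverted to recover a control variable. Such a variable generally does not exist when a scalar treatment depends on several unobservables (Kasy, 2011). For instance, in model (1) with $d=1$ and nondegenerate normal $\xi_a(U)$, the correlation between the confounder and the treatment differs across arms. The two classes of models are not nested.

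Other recent approaches retain exclusion. Chernozhukov et al. (2024) use copula invariance. Chen et al. (2026) use additive treatment densities and show that their relevance condition fails at some dose for a binary instrument. Sunada (2026) attains the regression rate with a continuous instrument. We know of no earlier result that identifies an unrestricted dose–response function in model (1) without exclusion.

Our proofs draw on classical ideas. Positive operators were used for identification by Chen et al. (2014) and Escanciano et al. (2021). Lemma 2 below adapts standard irreducibility and Doeblin–Fortet arguments for Markov chains; see Meyn and Tweedie (2009) for background. The proof of Theorem 2(a) is a continuous version of the fact that an acyclic orientation of a graph is determined by its out-degrees.

## 3. Multiply robust estimation

Consider the additive model and the target
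$$\gamma=E\Big\{\int g(a,X)\nu(a\mid X)\,da+\kappa\,\theta(X)\Big\},$$
where $\kappa$ and $\nu$ are known, $\int\nu=0$, and $\nu/f_1$ is bounded. If $\kappa=0$ and $\nu$ is a difference of two dose densities, $\gamma$ is the average effect of one dosing policy relative to the other. If $\nu=0$ and $\kappa=1$, it is the average direct effect.

We again suppress $X$. Let $\bar\eta=(\bar\pi,\bar k,\bar g,\bar\theta,\bar w,\bar v)$ be working values, where $\bar w$ and $\bar v$ are functions of the dose. Let $\bar T$ be the operator $T$ formed from $\bar k$. Define
$$\begin{aligned}\varphi(O;\bar\eta)={}&\int\bar g\nu+\kappa\bar\theta+\frac Z{\bar\pi}\big[\bar w(A)\{Y-\bar g(A)-\bar\theta\}-\bar v(A)\big]\\&-\frac{1-Z}{1-\bar\pi}\big[\bar T\bar w(A)\{Y-\bar g(A)\}-\bar T\bar v(A)\big].\end{aligned}$$

**Theorem 4.** *Under Assumptions 1–4, in each stratum there is a unique bounded $w$ satisfying*
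$$f_1w-f_0Tw=\nu,\qquad E_1w(A)=\kappa.\tag{6}$$
*Put $\delta=g-\bar g$, $c=\theta-\bar\theta$, $\omega_1=\pi/\bar\pi$, $\omega_0=(1-\pi)/(1-\bar\pi)$, $u=m_0-g$ and*
$$D(t)=E_0\{\bar w(A+t)u(A)-\bar v(A+t)\}.$$
*If $0<\bar\pi<1$, $\bar w$ is bounded and the integrals converge absolutely, the bias of $\varphi(O;\bar\eta)$ in the stratum is*
$$E_1\{(\omega_1\bar w-w)(\delta+c)\}-E_0\{(\omega_0\bar T\bar w-Tw)\delta\}+\int D\,(\omega_1k-\omega_0\bar k).\tag{7}$$

The estimating function is therefore unbiased under each of the following conditions:

- $\mathcal M_1$: the working values of $(\pi,k,w)$ are correct.
- $\mathcal M_2$: the working values of $(\pi,k,g,\theta)$ are correct.
- $\mathcal M_3$: the working values of $(k,g,\theta)$ are correct, and $E_1\bar v(A)=E_1[\bar w(A)\{Y-g(A)-\theta\}]$.

All three involve $k$. When $k=\mathcal N(b,\Sigma)$, its estimation error can be made second order. Take $\bar w=w$, and let $v$ be the quadratic polynomial $\bar v$ for which
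$$\Lambda(b',\Sigma')=\int D\,d\mathcal N(b',\Sigma')$$
and its gradient vanish at $(b,\Sigma)$. These equations are triangular. The derivative in $\Sigma'$ determines the quadratic coefficients, the derivative in $b'$ then determines the linear ones, and the value determines the constant.

Let $\eta=(\pi,k,g,\theta,w,v)$. Let $\hat\gamma$ be the cross-fitted average of $\varphi$ with a fixed number of folds (Chernozhukov et al., 2018), using normal estimates of $k$ and quadratic estimates of $v$.

**Corollary 2.** *Suppose Assumptions 1–4 hold and $k$ is normal. Suppose that $\theta$, $\nu/f_1$ and $E\{Y^2+g(A,X)^2+|A|^4\mid X\}$ are uniformly bounded. Suppose the same of the true and estimated values of $1/\pi$, $1/(1-\pi)$, $b$, $\Sigma$, $\Sigma^{-1}$, $w$ and the coefficients of $v$. If $\pi,b,\Sigma,g,\theta,w$ and the coefficients of $v$ are estimated with $L_2(P)$ errors $o_p(n^{-1/4})$, then*
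$$\sqrt n(\hat\gamma-\gamma)\rightsquigarrow\mathcal N\big(0,\operatorname{Var}\varphi(O;\eta)\big).$$

## 4. Flexible estimation of the dose–response function

Suppose now that there are no covariates. Let $V(a)=M(1+|a|)^M$ for a known $M\ge1$, and put $q_z=m_zf_z$. Given estimates $\hat f_z$ and $\hat q_z$ and a probability density $\hat k$, define the convex criterion
$$J(\bar g,\bar\theta)=\big\|\hat q_1-(\bar g+\bar\theta)\hat f_1-\hat k*(\hat q_0-\bar g\hat f_0)\big\|_1+\Big|\int(\hat q_0-\bar g\hat f_0)\Big|,$$
where $\|\cdot\|_1$ is the Lebesgue $L_1$ norm. Let $(\hat g,\hat\theta)$ minimize $J$ to within $1/n$ over $|\bar g|\le V$ and $|\bar\theta|\le M$.

For an integer $\alpha\ge1$, the following choices give a complete estimator in model (1). Let $L$ be a bounded kernel of order $\alpha$ supported in the unit ball. Set $L_h=h^{-d}L(\cdot/h)$ with $h=n^{-1/(2\alpha+d)}$. Take $\hat f_z(a)$ and $\hat q_z(a)$ to be the arm-$z$ averages of $L_h(a-A_i)$ and $Y_iL_h(a-A_i)$. Take $\hat k$ to be normal, with mean and covariance equal to the differences of the sample means and covariances between arms. If the latter difference is not positive definite, use $I_d$.

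**Theorem 5.** *Suppose Assumptions 1–4 hold, $|g|\le V$, $|\theta|\le M$ and $EV(A)<\infty$. Write $\mathcal L=\|\hat g-g\|_{f_0}+\|\hat g-g\|_{f_1}+|\hat\theta-\theta|$.*

*(i) For any preliminary estimates, $\mathcal L\le C(\mathcal E+1/n)$, where*
$$\mathcal E=\|\hat k-k\|_1+\sum_{z=0,1}\big\{\|\hat q_z-q_z\|_1+\|V(\hat f_z-f_z)\|_1\big\}.$$
*The constant depends only on $f_0$, $k$, $M$ and a bound on $E_0|Y|$.*

*(ii) Fix a law of $(Z,U,A)$ satisfying model (1) and Assumption 4. Let $\mathcal P_\alpha$ consist of the additive structures with this law for which $|\theta|\le M$, $E\{Y-g(A)-\theta Z\}^4\le M$, and $g$ has continuous partial derivatives of orders $0,\dots,\alpha$ bounded in absolute value by $V$. With the preliminary estimates above,*
$$\mathcal L=O_p\big(n^{-\alpha/(2\alpha+d)}\big)\quad\text{uniformly over }\mathcal P_\alpha .$$
*No estimator has a faster uniform rate.*

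Part (i) also gives consistency with a nonparametric $k$ that lies in a known $L_1$-compact set of densities, provided $\hat f_z$ and $\hat q_z$ are consistent in the displayed norms. Minimize $\|\hat f_1-\hat f_0*\bar k\|_1$ over that set. The minimizer is consistent because $\bar k\mapsto f_0*\bar k$ is continuous and injective.

## 5. Discussion

Under an independent random shift and our tail or reversibility conditions, identification through heteroscedasticity does not depend on the functional form of the treatment effect. The price is Assumption 2. It is stronger than a restriction on conditional means, it depends on the scale of the treatment, and it can be tested only in part. We also require the direct effect to be constant in the dose within each stratum.

The constant in (5) can be large. If $d=1$ and both $f_0$ and $k$ are normal, $\mu$ is centered at $E_0A-b\operatorname{Var}_0(A)/\Sigma$. A large mean shift combined with a small change in variance thus places the information about $\theta$ in a tail of the data. Inference that remains valid in this regime would be useful.

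Several estimation questions remain open. We have not derived convergence rates for the nonseparable model or minimax rates for nonparametric $k$. Corollary 2 assumes its nuisance rates and makes no claim of efficiency.

## Appendix A. Proofs

Relations between functions of the dose hold almost everywhere.

### Proof of Lemma 1

Let $\psi(U)=E(W\mid A,Z,U)$, and let $w$ be bounded. By Assumption 2, $E_1\{w(A)\mid U\}=E_0\{Tw(A)\mid U\}$. Since $U$ has the same law in both arms,
$$E_1\{w(A)W\}=E\big[\psi(U)E_0\{Tw(A)\mid U\}\big]=E_0\{W\,Tw(A)\}=E_0\{h(A)Tw(A)\}.$$
By (2), the last term equals $E_1\{w(A)Kh(A)\}$. As $w$ is arbitrary, the claim follows. ∎

### An ergodic lemma

Each of Assumptions 4 and 4′ makes $B$ two-sided. Under Assumption 4′ the set $\{k>0\}$ is symmetric. Under Assumption 4, suppose $e^\top B\le0$ almost surely for some $e\neq0$. Then $P_1(e^\top A>y)\le P_0(e^\top A>y)$ for all $y$. This is impossible, since $f_1>f_0$ on that half-space for large $y$.

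For a Markov kernel $Q$, call a Borel set $\mathcal D$ *absorbing* if $Q(a,\mathcal D^c)=0$ for almost every $a\in\mathcal D$.

**Lemma 2.** *Let $B$ be two-sided. Let $Q$ be a Markov kernel whose density $Q(a,a')$ is positive exactly when $k(a-a')>0$.*

*(i) Every absorbing set is null or has null complement.*

*(ii) If $Q$ has an invariant probability density $\mu$, then $\mu>0$, and every $\zeta\in L_1(\mu)$ with $Q\zeta\ge\zeta$ is constant.*

*(iii) If $Q\le\Gamma K$ and $\Gamma\limsup_{|a|\to\infty}f_0/f_1<1$, then $Q$ has an invariant probability density $\mu\le Cf_0$.*

*Proof.* (i) Let $\mathcal D$ be absorbing. Let $\mathcal S$ be the set of $t$ for which $\mathcal D-t\subset\mathcal D$ up to a null set. It contains $0$ and is closed under addition. By Fubini's theorem it contains almost every point of $\{k>0\}$.

The sum of two sets of positive measure contains a ball. Hence $\mathcal S$ contains a ball and, by addition, balls of arbitrarily large radius.

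By two-sidedness, $\mathcal S$ lies in no half-space $\{t:e^\top t\le0\}$. The convex cone it generates is therefore $\mathbb R^d$, and finitely many $t_1,\dots,t_l\in\mathcal S$ already generate this cone. Their nonnegative integer combinations come within $\sum_i|t_i|$ of every point. Adding a ball of larger radius gives $\mathcal S=\mathbb R^d$. So the indicator of $\mathcal D$ is invariant under all translations and is constant.

(ii) Invariance makes $\{\mu>0\}$ absorbing, so $\mu>0$ by (i). For real $y$, let $h=(\zeta-y)^+$. Then $Qh\ge(Q\zeta-y)^+\ge h$. The two ends have the same $\mu$-integral, so $Qh=h$. Hence $\{\zeta\le y\}$ is absorbing for every $y$, and (i) shows that $\zeta$ is constant.

(iii) Choose $\chi<1$ and a ball $\mathcal B$ outside which $\Gamma f_0/f_1\le\chi$. On $\mathcal B$, both $1/f_1$ and $f_0/f_1$ are bounded by some $C_0$, since $f_0$ and $f_1$ are continuous and positive. Choose $C_1$ with $\Gamma C_0\int_{\{k>C_1\}}k\le(1-\chi)/2$.

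Let $f$ be a probability density with $f\le yf_0$. Then
$$\frac{(fQ)(a')}{f_0(a')}\le\Gamma\int\frac{f(a)}{f_1(a)}k(a-a')\,da\le\chi y+\frac{1-\chi}{2}\,y+\Gamma C_0C_1 .$$
The three terms bound the integrals over $\mathcal B^c$, over the part of $\mathcal B$ where $k(a-a')>C_1$, and over the rest of $\mathcal B$. Iteration gives $f_0Q^j\le Cf_0$ for all $j$.

The Cesàro averages of $(f_0Q^j)/f_0$ therefore have a weak-star subsequential limit in $L_\infty(f_0)$. Write this limit as $\mu/f_0$. Testing against $1$, and against $Qh-h$ for bounded $h$, shows that $\mu$ is an invariant probability density. ∎

### Proof of Theorem 1

Structures with the same observed law have the same $k$, and hence the same $K$.

*Under Assumption 4′.* The function
$$s(a,a')=e^{-\lambda^\top a}k(a-a')\tag{A1}$$
is symmetric. For $\mu$ in (4), $\mu(a)K(a,a')$ is proportional to $s(a,a')f_0(a)f_0(a')$, so $\mu$ is invariant for $K$.

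Let $u=m_0-g=E_0\{\xi(U)\mid A=\cdot\}$. Both $u$ and $\mu/f_0$ belong to $L_2(f_0)$, so $u\in L_1(\mu)$. Equation (3) can be written
$$m_1-m_0=\theta+Ku-u .$$
Integrating against $\mu$ gives (4), so $\theta$ is identified. The difference of two candidates for $u$ is then fixed by $K$, and is constant by Lemma 2(ii). Both candidates have mean zero under $P_0$, so they agree. This identifies $g=m_0-u$.

*Under Assumption 4.* Lemma 2(iii) with $Q=K$ provides an invariant density $\mu\le Cf_0$. Suppose that
$$\delta\in L_1(f_0),\qquad \delta+c=K\delta,\qquad E_0\delta=0.\tag{A2}$$
Integration against $\mu$ gives $c=0$. Lemma 2(ii) and the mean condition then give $\delta=0$. The difference of two solutions of (3) satisfies (A2), which proves identification.

It remains to prove (5). By (2),
$$\|\delta\|_{f_1}\le\|\delta+c-K\delta\|_{f_1}+|c|+\|\delta\|_{f_0},$$
so it suffices to bound $\|\delta\|_{f_0}+|c|$. If no bound exists, there are $(\delta_j,c_j)$ with
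$$\|\delta_j\|_{f_0}+|c_j|=1,\qquad\|\delta_j+c_j-K\delta_j\|_{f_1}\to0,\qquad E_0\delta_j\to0.$$
The ratio $f_0/f_1$ is bounded. Hence the residuals also tend to zero in $L_1(f_0)$, and $K$ is bounded on that space.

Choose $\chi<1$ and a ball $\mathcal B$ with $f_0/f_1\le\chi$ outside $\mathcal B$. The functions $k*(\delta_jf_0)$ are bounded in $L_1$. Translating any of them by $t$ changes it by at most $\|k(\cdot+t)-k\|_1$ in that norm. By the Kolmogorov–Riesz theorem, a subsequence converges in $L_1(\mathcal B)$. We may also assume that $c_j$ converges. Along this subsequence, as $i,j\to\infty$,
$$\|\delta_i-\delta_j\|_{f_0}\le\int\frac{f_0}{f_1}\big|k*\{(\delta_i-\delta_j)f_0\}\big|+o(1)\le\chi\|\delta_i-\delta_j\|_{f_0}+o(1).$$
Thus $(\delta_j,c_j)$ converges to a solution of (A2) of norm one, a contradiction. ∎

### Proof of Theorem 2

Mark a competing structure by tildes, and put $\tilde R=\tilde H(A,Y-\tilde\theta Z)$. Let $F(\cdot\mid a)$ be the distribution function of $p(\cdot\mid a)$. Apply Lemma 1 to $1(R\le r)$ for rational $r$. By monotonicity and continuity, for almost every $a$ and all $r$,
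$$P_1(R\le r\mid A=a)=\int K(a,a')F(r\mid a')\,da'.\tag{A3}$$
The analogous identity holds for $\tilde R$.

Fix $\tau\in(0,1)$ and define $\zeta(a)=H\{a,\tilde G(a,\tau)\}\in(0,1)$. In arm 0, $\tilde R\le\tau$ if and only if $R\le\zeta(A)$.

It suffices to show that $\tilde\theta=\theta$ and that $\zeta$ is constant. Both ranks are uniform under $P_0$, so the constant must be $\tau$, which gives $\tilde G(\cdot,\tau)=G(\cdot,\tau)$. Taking rational $\tau$ and using continuity in $\tau$ then gives $\tilde G=G$.

*Case (a).* Define the observable function
$$\Psi(a,y)=e^{-\lambda^\top a}f_1(a)\,E_1\{\operatorname{sgn}(y-Y)\mid A=a\}.$$
Let $(A,Y)$ and $(A',Y')$ be independent draws from $P_0$, with ranks $R$ and $R'$. With $s$ as in (A1), Assumption 4′ gives $Es(A,A')<\infty$. By (A3),
$$\Psi(a,y+\theta)=E\big[s(a,A')\operatorname{sgn}\{H(a,y)-R'\}\big].\tag{A4}$$
The right side is continuous and strictly increasing in $y$, because $p>0$. Hence $t\mapsto E\Psi(A,Y+t)$ is strictly increasing. At $t=\theta$ it equals $E\{s(A,A')\operatorname{sgn}(R-R')\}$, which is zero by symmetry of $s$. The same argument applies to the competing structure, so $\tilde\theta=\theta$. Since $E\Psi(A,Y+t)$ is a positive multiple of $E\operatorname{sgn}(Y_0+t-Y_1)$, the median formula also follows.

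Now put $\Delta=\operatorname{sgn}(R-R')-\operatorname{sgn}(\tilde R-\tilde R')$. Subtracting the two versions of (A4) gives
$$E\{s(A,A')\Delta\mid A,Y\}=0.$$
Multiply by $R$ and take expectations. Exchanging the two draws preserves $s$ and changes the sign of $\Delta$, so
$$E\{s(A,A')(R-R')\Delta\}=2E\{s(A,A')R\Delta\}=0.$$
The product $(R-R')\Delta$ is nonnegative. It is positive when the two structures rank the pair in opposite orders. Such pairs therefore have probability zero on $\{k(A-A')>0\}$.

Suppose $\zeta(a)<\zeta(a')$. Given $(A,A')=(a,a')$, the event $\zeta(a)<R<R'<\zeta(a')$ has positive probability. On this event $\tilde R>\tau>\tilde R'$, so the two orders are opposite. Consequently $\zeta(a')\le\zeta(a)$ for almost every $(a,a')$ with $k(a-a')>0$. Each set $\{\zeta\le y\}$ is thus absorbing for $K$, and Lemma 2(i) shows that $\zeta$ is constant.

*Case (b).* In arm 1, $\tilde R\le\tau$ if and only if $R\le\zeta_1(A)$, where
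$$\zeta_1(a)=H\{a,\tilde G(a,\tau)+\tilde\theta-\theta\}.$$
Compute $P_1(\tilde R\le\tau\mid A=a)$ from (A3) under each structure, and subtract $\int K(a,a')F\{\zeta(a)\mid a'\}\,da'$ from both expressions. This gives
$$\int K(a,a')\big[F\{\zeta(a')\mid a'\}-F\{\zeta(a)\mid a'\}\big]da'=\int K(a,a')\big[F\{\zeta_1(a)\mid a'\}-F\{\zeta(a)\mid a'\}\big]da'.$$
The right side has the sign of $\tilde\theta-\theta$. The bracket on the left equals $\bar p(a,a')\{\zeta(a')-\zeta(a)\}$, where $\bar p\in[p_-,p_+]$ is a difference quotient of $F(\cdot\mid a')$. Set $\bar p=p_-$ when $\zeta(a')=\zeta(a)$.

Let $Q(a,\cdot)$ be the probability density proportional to $K(a,\cdot)\bar p(a,\cdot)$. Then $Q\le(p_+/p_-)K$, and $Q\zeta-\zeta$ has the sign of $\tilde\theta-\theta$. Condition (b) implies Assumption 4, so $B$ is two-sided. Lemma 2(iii) gives an invariant density, and Lemma 2(ii), applied to $\zeta$ or $-\zeta$, shows that $\zeta$ is constant. Hence $Q\zeta-\zeta=0$ and $\tilde\theta=\theta$. ∎

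### Proof of Theorem 3

*(i)* We first show that the constant $1$ lies in the $L_1(f_1)$ closure of $\{K\delta-\delta:\delta\text{ bounded}\}$. Suppose it does not. The Hahn–Banach theorem and (2) give a bounded nonzero $w$ with
$$f_1w=f_0Tw.\tag{A5}$$
Then $f_1|w|\le f_0T|w|$, and both sides have the same integral. So $|w|$ also solves (A5). We may therefore assume that $\mu=f_1w$ is a probability density, and it is invariant for $K$ by (2).

Suppose $B$ is not two-sided. Since it has a density, $e^\top B<0$ almost surely for some $e$. The function $\delta(a)=\arctan(e^\top a)$ then satisfies $K\delta>\delta$, which contradicts invariance.

In the remaining case $d=1$ and $B$ is two-sided, so $w>0$ by Lemma 2(ii). After a reflection if necessary, $f_1\le\chi f_0$ on some half-line $(-\infty,y_0]$, with $\chi<1$. On that half-line $Tw\le\chi w$. For $y<y_0$,
$$(1-\chi)\int_y^{y_0}w\le\int_y^{y_0}(w-Tw)\le2\|w\|_\infty E|B|.$$
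Thus $W_+(y)=\int_{-\infty}^yw$ and $W_-(y)=\int_{-\infty}^yf_0$ are finite, positive and increasing. For $y\le y_0$,
$$EW_+(y+B)=\int_{-\infty}^yTw\le\chi W_+(y),\qquad EW_-(y-B)=\int_{-\infty}^yf_1\le\chi W_-(y).$$

Choose the sign for which $\pm B$ has nonnegative mean, and write $W$ for the corresponding function. Start a random walk $S_j$ at $y_0$ with these increments. They are nondegenerate, so the first time $\sigma$ at which $S_j>y_0$ is finite almost surely. The process $W(S_{j\wedge\sigma})$ is a nonnegative supermartingale whose mean at $j=1$ is at most $\chi W(y_0)$. Fatou's lemma gives
$$W(y_0)\le EW(S_\sigma)\le\chi W(y_0),$$
a contradiction. This proves the claim about the closure.

Choose a bounded $\delta$ with $\|K\delta-\delta-1\|_{f_1}<\epsilon$. In the first structure, take $U\sim f_0$, $B$ and $Z$ independent, $A=U+ZB$ and $Y(z,a)=\delta(U)$. Then $g$ is constant, $\theta=0$, $m_0=\delta$ and $m_1=K\delta$. In the second, take $U$ constant, the same law of $(A,Z)$, and $Y(z,a)=\delta(a)+z$. Then $\tilde\theta=1$, $\tilde m_0=\delta$ and $\tilde m_1=\delta+1$.

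*(ii)* Here
$$Kh(a)=\frac1{\Phi(a-1)}\int_{-\infty}^ah(y)\,d\Phi(y-1).$$
For $\delta(a)=-\log\Phi(a-1)$, direct integration gives $K\delta=\delta+1$. This $\delta$ grows at most quadratically, so all required moments exist. The first structure above now has $m_z=\delta+z$.

For the second structure, take $U$ constant and keep the law of $(A,Z)$. Independently of $(A,Z)$, draw $Y(z,a)$ from the first structure's law of $Y$ given $(Z=z,A=a)$. The observed laws agree, and Assumption 3 holds with $g=\delta$, $\theta=1$ and $\xi=0$. ∎

### Proof of Theorem 4

For bounded $h$ and real $t$, consider the assignment
$$h+t-Kh\longmapsto\int h\nu+\kappa t.$$
Neither side changes if $E_0h$ is subtracted from $h$. By (5) and the boundedness of $\nu/f_1$, the assignment is a well-defined bounded linear functional on a subspace of $L_1(f_1)$. The Hahn–Banach theorem represents it by a bounded $w$. By (2),
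$$\int h\nu+\kappa t=E_1\{w(h+t)\}-E_0(h\,Tw).\tag{A6}$$
This is equivalent to (6), which in turn extends (A6) to all $h$ integrable in both arms.

The difference of two solutions of (6) solves (A5) and has mean zero under $P_1$. As shown after (A5), its absolute value is also a solution, and hence so are its positive and negative parts. If the difference were nonzero, these parts would give two invariant densities that are positive on disjoint sets. This contradicts Lemma 2(ii).

For the bias, Lemma 1 and Fubini's theorem give
$$E_1\{\bar w\,(Y-\bar g-\bar\theta)-\bar v\}=E_1\{\bar w(\delta+c)\}+\int Dk,$$
$$E_0\{\bar T\bar w\,(Y-\bar g)-\bar T\bar v\}=E_0(\delta\,\bar T\bar w)+\int D\bar k.$$
The bias is $\omega_1$ times the first line, minus $\omega_0$ times the second, minus $(\int\delta\nu+\kappa c)$. Substituting (A6) with $(h,t)=(\delta,c)$ yields (7). ∎

### Proof of Corollary 2

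Condition on the training folds and on $X=x$, and let $\bar\eta$ be the estimate. Let $\epsilon_x$ be the sum of the conditional $L_2$ errors of the listed nuisance parameters. Constants below are uniform in $x$.

Jensen's inequality gives $E_0\{T(\bar w-w)\}^2\le E_1(\bar w-w)^2$. Also $|(\bar T-T)\bar w|\le C\|\bar k-k\|_1\le C\epsilon_x$. By the Cauchy–Schwarz inequality, the first two terms of (7) are $O(\epsilon_x^2)$.

The third term equals
$$(\omega_1-\omega_0)\Lambda(b,\Sigma)-\omega_0\{\Lambda(\bar b,\bar\Sigma)-\Lambda(b,\Sigma)\},$$
with $\Lambda$ formed from $(\bar w,\bar v)$. Let $A_0\sim f_0$ and $B\sim k$ be independent, and let $\ell(B)$ be the normal score for $(b,\Sigma)$. By the definition of $v$, the value and gradient of $\Lambda$ at $(b,\Sigma)$ are
$$E\Big[\big\{(\bar w-w)(A_0+B)\,u(A_0)-(\bar v-v)(A_0+B)\big\}\big(1,\ell(B)\big)\Big].$$
Since $A_0+B\sim f_1$, the Cauchy–Schwarz inequality bounds this vector by $C\epsilon_x$. The Hessian of $\Lambda$ is uniformly bounded on the permitted parameter set, because $|D(t)|\le C(1+|t|^2)$. Taylor's theorem shows that the third term is also $O(\epsilon_x^2)$. Averaging over $X$ gives a bias of $o_p(n^{-1/2})$.

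Finally, $\|\varphi(\cdot;\bar\eta)-\varphi(\cdot;\eta)\|_{L_2(P)}=o_p(1)$. The terms containing $\bar g-g$ or $\bar\theta-\theta$ have norms bounded by multiples of those errors. Every other term is a fixed square-integrable variable times a bounded factor that tends to zero in probability. Chebyshev's inequality within each fold now gives
$$\hat\gamma=\frac1n\sum_{i=1}^n\varphi(O_i;\eta)+o_p(n^{-1/2}),$$
and the central limit theorem applies. ∎

### Proof of Theorem 5

*(i)* Let $J_0$ be the criterion formed from the true $(f_z,q_z,k)$. With $\delta=g-\bar g$ and $c=\theta-\bar\theta$, equation (3) gives
$$J_0(\bar g,\bar\theta)=\|\delta+c-K\delta\|_{f_1}+|E_0\delta|.$$
Convolution with $\hat k$ is a contraction in $L_1$, and $\|q_0-\bar gf_0\|_1\le E_0|Y|+E_0V(A)$. Hence $|J-J_0|\le C\mathcal E$ throughout the feasible set. The true pair is feasible and has $J_0=0$, so $J_0(\hat g,\hat\theta)\le2C\mathcal E+1/n$. Apply (5).

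*(ii)* Let $\phi_z$ be the $\mathcal N(zb,\Sigma_z)$ density. In model (1),
$$f_z(a)=E\phi_z\{a-\xi_a(U)\},\qquad q_z(a)=\{g(a)+\theta z\}f_z(a)+E\big[\xi(U)\phi_z\{a-\xi_a(U)\}\big].$$
All moments of $\xi_a(U)$ are finite, and $E\xi(U)^4\le M$ by Jensen's inequality. Therefore $\|V\partial^jf_z\|_1$ and $\|\partial^jq_z\|_1$ are bounded over $\mathcal P_\alpha$ for $|j|\le\alpha$. Also $V(a)\le2^MV(a')$ when $|a-a'|\le1$. Taylor's formula with integral remainder then bounds the smoothing biases in $\mathcal E$ by $Ch^\alpha$.

Condition on the arm sizes $n_z$, which are of order $n$ with probability tending to one. The Cauchy–Schwarz inequality with the integrable weight $(1+|a|)^{-d-1}$ gives
$$E\|\hat q_z-E\hat q_z\|_1\le C\Big\{\int(1+|a|)^{d+1}\operatorname{Var}\hat q_z(a)\,da\Big\}^{1/2}\le C\Big[\frac{E_z\{Y^2(1+|A|)^{d+1}\}}{n_zh^d}\Big]^{1/2}.$$
The moment on the right is bounded over $\mathcal P_\alpha$. The same calculation, with $V(A)$ in place of $Y$, controls $\|V(\hat f_z-E\hat f_z)\|_1$. The sample moments give $\|\hat k-k\|_1=O_p(n^{-1/2})$. Thus $\mathcal E=O_p\{h^\alpha+(nh^d)^{-1/2}\}$ uniformly, and part (i) gives the upper bound.

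For the lower bound, restrict to $\xi=0$, $\theta=0$, functions $g$ supported in the unit cube, and independent normal errors of a small fixed variance. This is ordinary nonparametric regression with a design density bounded above and below on the cube, and $Z$ carries no further information about $g$. The minimax $L_1$ rate for functions with $\alpha$ bounded derivatives in that problem is $n^{-\alpha/(2\alpha+d)}$ (Stone, 1982). ∎
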